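# Correlated Noise and the Hausdorff Dimension of the Optimal Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao, Cao and Han represent the unnormalized filtering density by a time-inverse forward backward doubly stochastic equation when the noise correlation depends on time only. We let the correlation be a Borel function of time and state, bounded by $\kappa<1$, for a scalar signal with unit diffusion coefficient, an initial density, and bounded drift and sensor. The Feynman–Kac formula remains true, but for every $\kappa>0$ the filter at a prescribed time can be almost surely singular. With two or more observation channels, its least possible Hausdorff dimension is $1-\kappa^2/e+o(\kappa^2)$ as $\kappa\to0$ and $(1-\kappa)^{1/2+o(1)}$ as $\kappa\to1$. With one channel, $1/e$ is replaced by a strictly smaller variational constant, and the least dimension tends to zero as $\kappa\to1$ at a rate we do not determine.

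## 1 Introduction

The optimal filter is the conditional law of a state $U_t$ given an observed path $\{V_s:s\le t\}$. Since the work of Zakai [16] it has usually been studied through its density. Krylov [8] proved that this density exists at all times for uniformly nondegenerate systems with Lipschitz coefficients. Crowell [2] obtained densities at almost every time for conditional laws with rougher coefficients.

Bao, Cao and Han [1] approach the density through forward backward doubly stochastic differential equations (FBDSDEs). They prove a Feynman–Kac formula and then show that the adjoint, time-inverse system yields the unnormalized density. The noise correlation $\theta=\tilde\rho/\sigma$ enters their equation as the coefficient of $Z$, and it depends on time only. The existence theorem of Pardoux and Peng [12] needs much less, namely $|\theta|\le\kappa<1$. This raises the question of how much of a density survives under that bound alone.

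Three kinds of singularity are already known:

- A rough diffusion coefficient can make the law of the signal itself singular (Fabes and Kenig [3]), and even of arbitrarily small dimension (Kaufman and Wu [7]).
- The conditional distribution of an exit time can be singular in time (Krylov [9]).
- With correlated noise, the conditional law of the whole signal path is singular with respect to its prior (Srinivasan, Gupta and Honnappa [14]). This happens even for Gaussian filters.

In this paper the signal has unit diffusion coefficient, so its own law has a density and any singularity of the filter is created by conditioning. The signal is scalar, it has an initial density, and the drift and sensor are bounded. Let $D_l(\kappa)$ be the least Hausdorff dimension of the filter at a prescribed time, with $l$ observation channels and $|\theta|\le\kappa$. For $l\ge2$ we prove
$$D_l(\kappa)=1-\frac{\kappa^2}{e}+o(\kappa^2)\quad(\kappa\to0),\qquad D_l(\kappa)=(1-\kappa)^{1/2+o(1)}\quad(\kappa\to1).$$
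For $l=1$ we characterize the coefficient of $\kappa^2$ by a variational problem and show that $D_1(\kappa)\to0$ as $\kappa\to1$. We know of no earlier example of a singular filter in this class, and of no earlier sharp estimate of its dimension.

Several ideas are borrowed. The statistic in Theorem 3.1 is modelled on the dimension estimate for Riesz products [13]. Theorem 3.2 uses the stickiness of particles in a compressible random flow [5, 15], and Theorem 3.3 uses the coalescence behind Tanaka's equation [10]. The barrier in Theorem 3.6 is suggested by self-similar solutions of the Barenblatt equation [6]. The bound $D_l\ge1-\kappa^2$ also follows from Neveu's proof of hypercontractivity [11], and we do not regard it as new. Our results show that it is sharp in neither limit.

Section 2 sets up the model and extends the Feynman–Kac formula. Section 3 gives the examples, the lower bounds and the main theorem. Section 4 records what remains open.

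## 2 Preliminaries

Fix $l\ge1$ and $\kappa\in(0,1)$, and put $\varepsilon=\sqrt{1-\kappa^2}$. We work on $[0,1]$; other horizons follow by scaling. Let $P_s$ denote convolution with the centered Gaussian density of variance $s$. If $\zeta$ is standard normal and $g$ is bounded, then
$$(P_1g)'(y)=\mathbb E[\zeta\, g(y+\zeta)].\tag{2.1}$$

### 2.1 The optimal filtering problem

Let $W$ and $B$ be independent Brownian motions in $\mathbb R$ and $\mathbb R^l$. Consider
$$dU_t=b\,dt+\rho\,dW_t+\theta\cdot dB_t,\qquad dV_t=h\,dt+dB_t,\qquad \rho=\sqrt{1-|\theta|^2},\tag{2.2}$$
with $V_0=0$ and all coefficients evaluated at $(t,U_t)$. This is the model of [1] with $\sigma=1$ and $\tilde\rho=\theta$.

**Assumption 2.1.** The functions $b,h,\theta$ are bounded and Borel, and $|\theta|\le\kappa$. The variable $U_0$ is independent of $(W,B)$ and has a density $p_0$.

Write $\mu_t$ for the conditional law of $U_t$ given $\mathcal F^V_t$. Put $\Sigma=(I-\theta\theta^{\mathsf T})^{1/2}$ and
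$$dM=\rho\,dW+\theta\cdot dB,\qquad dN=-\theta\,dW+\Sigma\,dB.$$
This is an orthogonal transformation, so $(M,N)$ is a Brownian motion. The system becomes $dU=b\,dt+dM$, $dV=h\,dt+\theta\,dM+\Sigma\,dN$.

Since $\Sigma^{-1}$ is bounded, Girsanov's theorem gives weak existence and uniqueness. It also shows that the law of $(U,V)$ is absolutely continuous with respect to its law in the *reference model*, where $\theta$ is unchanged, $b=h=0$, and $U_0$ is standard normal. By Bayes' formula, $\mu_t$ is almost surely absolutely continuous with respect to the reference filter.

In the reference model $U$ and $V$ are each Brownian motions. The filtering equation [4] reads
$$d\mu_t(f)=\mu_t\big(\partial_tf+\tfrac12f''\big)\,dt+\mu_t(\theta f')\cdot dV_t\tag{2.3}$$
for smooth $f(t,x)$ that is bounded together with its derivatives.

### 2.2 Forward backward doubly stochastic differential equations

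Let $Q=\exp(\int_0^1h\cdot dV-\frac12\int_0^1|h|^2dt)$ and $d\tilde{\mathbb P}=Q^{-1}d\mathbb P$. Under $\tilde{\mathbb P}$, the processes $W$ and $V$ are independent Brownian motions. For bounded Borel $\phi$, the system of [1] is
$$\begin{aligned}X_t&=x+\int_0^tb\,ds+W_t,\\ Y_t&=\phi(X_1)+\int_t^1(hY_s+\theta Z_s)\cdot d\overleftarrow V_s-\int_t^1Z_s\,dW_s,\end{aligned}\tag{2.4}$$
with coefficients evaluated at $(s,X_s)$.

The first equation has a strong solution [17]. The backward integrand is Lipschitz in $Y$ and a strict contraction in $Z$. Hence the second equation has a unique square integrable solution [12, Theorem 1.1]. The usual test against exponentials gives the Feynman–Kac formula without any smoothness.

**Proposition 2.2.** *For coefficients as in Assumption 2.1 and the model started at $U_0=x$, we have $Y_0=\tilde{\mathbb E}[\phi(U_1)Q\mid\mathcal F_1^V]$.*

*Proof.* For bounded deterministic $g$, put $\Gamma_t=\exp(\int_t^1g\cdot dV-\frac12\int_t^1|g|^2ds)$. Apply the Itô formula of [12, Lemma 1.3] to $\Gamma_tY_t$ and condition on $W$. The pair $(\bar Y_t,\bar Z_t)=\tilde{\mathbb E}[\Gamma_t(Y_t,Z_t)\mid W]$ then solves the linear backward equation with driver $g\cdot(h\bar Y+\theta\bar Z)$ and terminal value $\phi(X_1)$. Therefore
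$$\tilde{\mathbb E}[\Gamma_0Y_0]=\mathbb E\Big[\phi(X^g_1)\exp\int_0^1g_s\cdot h(s,X_s^g)\,ds\Big],$$
where $X^g$ starts at $x$ and has drift $b+g\cdot\theta$ and unit diffusion coefficient. Girsanov's theorem applied to (2.2) gives the same value for $\mathbb E[\Gamma_0\phi(U_1)]=\tilde{\mathbb E}[\Gamma_0Q\phi(U_1)]$. The variables $\Gamma_0$ are total in $L^2(\mathcal F_1^V,\tilde{\mathbb P})$. $\square$

The final result of [1], Theorem 3.6 there, states that the solution $\overrightarrow Y$ of the adjoint system satisfies
$$\langle\overrightarrow Y_1,\phi\rangle=\tilde{\mathbb E}[\phi(U_1)Q\mid\mathcal F_1^V]\quad\text{for all bounded }\phi.\tag{2.5}$$
The right side equals $\mu_1(\phi)\,\tilde{\mathbb E}[Q\mid\mathcal F_1^V]$, so (2.5) forces $\mu_1$ to have a density.

### 2.3 Dimension and periodic profiles

For a probability measure $\mu$, put $\dim\mu=\inf\{\dim_HE:\mu(E)>0\}$. Let $D_l(\kappa)$ be the largest $\alpha$ such that $\dim\mu_1\ge\alpha$ almost surely in every model satisfying Assumption 2.1.

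Our examples have the stronger property that $\mu_1$ is carried by a set of small dimension. Both this property and lower bounds on $\dim$ pass to absolutely continuous measures. It therefore suffices to prove them in the reference model.

**Lemma 2.3.** *(a) Let $q>1$. Suppose that $\mathbb E\sum_I\mu_1(I)^q\le Cr^{\alpha(q-1)}$ for all $r=2^{-n}$, where $I$ runs over the dyadic intervals of length $r$. Then $\dim\mu_1\ge\alpha$ a.s.*

*(b) Let $\mathcal I_n$ be finite families of intervals determined by $V$. Suppose that, a.s., $U_1$ lies in a member of $\mathcal I_n$ for infinitely many $n$, and $\sum_n\sum_{I\in\mathcal I_n}|I|^\gamma<\infty$ for all $\gamma>\alpha$. Then $\mu_1$ is a.s. carried by a set of dimension at most $\alpha$.*

*Proof.* (a) Let $\gamma<\alpha$. The intervals with $\mu_1(I)>r^\gamma$ have expected total mass at most $Cr^{(\alpha-\gamma)(q-1)}$, which is summable in $n$. So a.s., for $\mu_1$-almost every point, all small dyadic intervals containing it satisfy $\mu_1(I)\le|I|^\gamma$. The mass distribution principle gives the claim.

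(b) The set $E$ of points covered infinitely often has dimension at most $\alpha$. Moreover $\mu_1(E)=\mathbb P(U_1\in E\mid\mathcal F_1^V)=1$. $\square$

A *profile* is a periodic Borel function $\Theta:\mathbb R\to\mathbb R^l$, of any period $L$, with $|\Theta|\le1$. Define
$$\mathcal E(\Theta)=\frac1L\int_0^L|(P_1\Theta)'|^2dx,\qquad c_l=\sup_\Theta\mathcal E(\Theta).\tag{2.6}$$
By mollification, smooth profiles give the same supremum.

**Lemma 2.4.** *For $l\ge2$ we have $c_l=1/e$, while $8/(\pi^2e)\le c_1<1/e$.*

*Proof.* Parseval's identity gives $\mathcal E(\Theta)=\sum_\xi\xi^2e^{-\xi^2}|\hat\Theta(\xi)|^2\le1/e$. Equality holds for $(\cos x,\sin x,0,\dots,0)$. For $\operatorname{sgn}\sin x$, the frequencies $\pm1$ contribute $8/(\pi^2e)$.

Suppose that scalar profiles satisfy $\mathcal E(\Theta_n)\to1/e$. Then their spectral mass tends to $1$ and concentrates at $\pm1$. Hence the mean of $\Theta_n(x)\Theta_n(x+u)$ tends to $\cos u$. Since $a_1a_2+a_2a_3+a_1a_3\ge-1$ on $[-1,1]^3$, we get $2\cos u+\cos2u\ge-1$. This is false at $u=2\pi/3$. $\square$

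## 3 Noise Correlation and the Dimension of the Filter

We first construct filters of small dimension and then prove lower bounds valid for every correlation. Assumption 2.1 is in force, and all proofs take place in the reference model.

### 3.1 Filters of small dimension

The first two examples have the form
$$\theta(t,x)=\kappa\,\Theta\big(x/\sqrt{1-t}\big),\qquad t<1.\tag{3.1}$$
For these we use the logarithmic time $\tau=-\log(1-t)$ and write $t_n=1-e^{-n}$.

**Theorem 3.1.** *Let $\theta$ be given by (3.1) with any profile $\Theta$. Then $\mu_1$ is a.s. carried by a set of dimension at most $1-\kappa^2\mathcal E(\Theta)$.*

*Proof.* We may assume that $\mathcal E=\mathcal E(\Theta)>0$. The function $G=(P_1\Theta)'$ is smooth and periodic, and $|G|\le1$ by (2.1). Define
$$S_n(y)=-\int_0^{t_n}G\Big(\frac y{\sqrt{1-t}}\Big)\cdot\frac{dV_t}{\sqrt{1-t}}.$$
For fixed $y\ne0$ this is a centered Gaussian variable with variance
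$$\int_0^n|G(ye^{\tau/2})|^2d\tau=2\int_1^{e^{n/2}}|G(yu)|^2\frac{du}u=n\mathcal E+O(1/|y|).\tag{3.2}$$
The last step is an integration by parts, using that $|G|^2-\mathcal E$ has a bounded primitive.

Next we evaluate the statistic near the true state. Condition on $U_0=x$ and $U_1=y\neq0$, and let $y_n$ be the largest point of $e^{-n/2}\mathbb Z$ not exceeding $y$. Now $U$ is a Brownian bridge independent of $N$. The process $\zeta_\tau=(U_t-y)/\sqrt{1-t}$ is an Ornstein–Uhlenbeck process with drift $-\zeta/2$ and standard normal invariant law. Moreover
$$dV_t=d\hat V_t-\theta(t,U_t)\,\zeta_\tau\,\frac{dt}{\sqrt{1-t}},$$
where $\hat V$ is a Brownian motion. Thus $S_n(y_n)$ is the sum of a centered Gaussian variable of variance at most $n$ and
$$\kappa\int_0^nG(y_ne^{\tau/2})\cdot\Theta(ye^{\tau/2}+\zeta_\tau)\,\zeta_\tau\,d\tau.$$

Replacing $y_n$ by $y$ changes this integral by at most $C\int_0^ne^{-(n-\tau)/2}|\zeta_\tau|\,d\tau$, which is bounded in $L^1$. After the replacement, write the integrand as $|G(ye^{\tau/2})|^2+H_\tau(\zeta_\tau)$. By (2.1), $H_\tau$ has Gaussian mean zero, and $|H_\tau(z)|\le1+|z|$. The explicit Ornstein–Uhlenbeck kernel gives
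$$\big|\mathbb E[H_{\tau+u}(\zeta_{\tau+u})\mid\zeta_\tau]\big|\le Ce^{-u/2}(1+\zeta_\tau^2).$$
Hence $\int_0^nH_\tau(\zeta_\tau)\,d\tau$ is $O(\sqrt n)$ in $L^2$.

Together with (3.2), this shows that $S_n(y_n)/n\to\kappa\mathcal E$ in probability under the conditioning. The convergence therefore holds in probability without the conditioning, and almost surely along a subsequence.

Fix $0<\lambda<\kappa\mathcal E$. Let $\mathcal I_n$ consist of the intervals $[z,z+e^{-n/2})$ with
$$z\in e^{-n/2}\mathbb Z,\qquad n^{-1/2}\le|z|\le n,\qquad S_n(z)\ge\lambda n.$$
These families cover $U_1$ infinitely often. By (3.2) and the Gaussian tail bound,
$$\mathbb E\,\#\mathcal I_n\le\exp\Big(\frac n2\Big(1-\frac{\lambda^2}{\mathcal E}\Big)+o(n)\Big).$$
Lemma 2.3(b) applies with $\alpha=1-\lambda^2/\mathcal E$. Let $\lambda\uparrow\kappa\mathcal E$ along a sequence and intersect the resulting sets. $\square$

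When $\kappa$ is near $1$, a faster rotation does much better. It keeps the signal close to a process driven by $V$ alone, apart from rare escapes.

**Theorem 3.2.** *Let $l\ge2$, $\Lambda=\log(1/\varepsilon)\ge4$ and $k=\sqrt{2\Lambda}$. Let $\theta$ be given by (3.1) with $\Theta(x)=(\cos kx,\sin kx,0,\dots,0)$. Then $\mu_1$ is a.s. carried by a set of dimension at most $36\,\varepsilon\Lambda^2$.*

*Proof.* Here $dU=\varepsilon\,dW+\theta(t,U)\cdot dV$. We construct a process $\hat U$ that solves $d\hat U=\theta(t,\hat U)\cdot dV$ between the times $t_n$. Put $z_\tau=ke^{\tau/2}(U_t-\hat U_t)$.

A *correction* at time $\tau=n$ adds $j_n\varepsilon k^{-1}e^{-n/2}$ to $\hat U$, where $j_n$ is $z_{n-}/\varepsilon$ rounded to an integer toward zero. It leaves $|z_n|\le\varepsilon$. Start from $\hat U_{0-}=0$ with a correction at time $0$. For $n\ge1$, make a correction if $\sup_{n-1\le\tau<n}|z_\tau|\ge1$, and otherwise set $j_n=0$. In either case $|z_n|\le1$.

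Between integer times, $dz=\frac12z\,d\tau+d\mathcal M$, where $\mathcal M$ is a martingale with
$$d\langle\mathcal M\rangle=a(z)\,d\tau,\qquad a(z)=k^2\big(\varepsilon^2+4\kappa^2\sin^2(z/2)\big)\le4k^2.$$

*(i) The number of corrections.* Put $R=(\varepsilon^2+z^2)^{1/2}$, $\gamma=1-1/\Lambda$ and $\Phi(z)=R^\gamma$. Then
$$\Phi'=\gamma zR^{\gamma-2},\qquad\Phi''=\gamma R^{\gamma-4}\big(\varepsilon^2-(1-\gamma)z^2\big).$$
For $|z|\le1$ we have $\frac12k^2R^2\le a\le k^2R^2$. Since $k^2(1-\gamma)=2$,
$$\tfrac12z\Phi'+\tfrac12a\Phi''\le\tfrac\gamma2R^{\gamma-2}\Big(z^2+k^2\varepsilon^2-\tfrac{k^2}2(1-\gamma)z^2\Big)\le\Lambda\varepsilon^\gamma=e\Lambda\varepsilon.$$

Apply Itô's formula on the disjoint stretches that run from a correction to the next time $|z|$ reaches $1$. Each completed stretch raises $\Phi$ by at least $1-\sqrt2e\varepsilon\ge\frac12$, and an unfinished one lowers it by at most $\frac12$. The martingale part has bounded quadratic variation per unit time, so it is $o(n)$ a.s. The number of corrections up to time $n$ is therefore at most $2e\Lambda\varepsilon n+o(n)$. For large $n$,
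$$\#\{1\le i\le n:j_i\ne0\}\le pn,\qquad p=6\Lambda\varepsilon<1.\tag{3.3}$$

*(ii) Their size.* Given the past at time $i-1$, the second moment of $z_{i-}$ is at most $e+4k^2(e-1)\le8k^2$. The strong law for martingale differences gives, a.s. for large $n$,
$$\sum_{i=1}^n|j_i|\le Jn,\qquad J=3k/\varepsilon.\tag{3.4}$$

*(iii) Counting.* Give the integer $0$ weight $1$, and give $j\ne0$ weight $\frac{p^2}{2J}e^{-p|j|/J}$. The weights sum to at most $1+p$, so all sequences of length $n$ have total product weight at most $e^{pn}$. A sequence satisfying (3.3) and (3.4) has product weight at least $(p^2/2J)^{pn}e^{-pn}$. The number of such sequences is thus at most
$$(2e^2J/p^2)^{pn}\le\varepsilon^{-3pn}=e^{18\varepsilon\Lambda^2n}.$$

The function $\theta$ is Lipschitz in $x$ on $[0,t_n]$, so $\hat U_{t_n}$ is determined by $V$ and $j_0,\dots,j_n$. Also $|U_{t_n}-\hat U_{t_n}|\le e^{-n/2}$, and a.s. $|U_1-U_{t_n}|\le ne^{-n/2}$ for large $n$. For each sequence satisfying (3.3), (3.4) and $|j_0|\le n$, take the interval of radius $(n+1)e^{-n/2}$ about the corresponding value of $\hat U_{t_n}$. Lemma 2.3(b) applies with $\alpha=36\varepsilon\Lambda^2$. $\square$

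A scalar correlation cannot rotate, but it can change sign.

**Theorem 3.3.** *Let $l=1$ and let $\Lambda=\log(1/\varepsilon)$ be sufficiently large. There is a correlation with $|\theta|\le\kappa$, Lipschitz in $x$ uniformly on each $[0,t]$ with $t<1$, for which $\mu_1$ is a.s. carried by a set of dimension at most $C\log\Lambda/\Lambda$. The constant $C$ is absolute.*

*Proof.* Put $r=\sqrt\varepsilon$, $s_n=1-r^{2n}$, $\ell_n=r^n/\Lambda$ and $F_n(x)=\operatorname{dist}(x,2\ell_n\mathbb Z)$. On $[s_n,s_{n+1})$ let $\theta$ be a smooth periodic function of $x$, bounded by $\kappa$. We require it to equal $\kappa F_n'$ outside the $\varepsilon^2\ell_n$-neighborhood of $\ell_n\mathbb Z$.

On this time interval, Tanaka's formula shows that $F_n(U)$ is the reflection in $[0,\ell_n]$ driven by $\beta=\int F_n'(U)\,dU$. We have $d\langle\beta-V\rangle=2(1-\theta F_n')\,dt$. This rate is at most $2\varepsilon^2$ outside the neighborhood and at most $4$ inside it. From any starting point, $U$ lies in the neighborhood after time $u$ with probability at most $2\varepsilon^2(1+\ell_n/\sqrt u)$. So, given the past at $s_n$, the expected increment of $\langle\beta-V\rangle$ is at most $C\varepsilon^2r^{2n}$.

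Let $R$ and $\tilde R$ be the reflections in $[0,\ell_n]$ driven by $V$, started at time $s_n$ from $0$ and from $F_n(U_{s_n})$ respectively. In Itô's formula for $(F_n(U)-\tilde R)^2$ the boundary terms are nonpositive. Its conditional mean at $s_{n+1}$ is therefore at most $C\varepsilon^2r^{2n}$.

The processes $R$ and $\tilde R$ are ordered and coalesce on meeting. They have met by time $s_{n+1}$ if $|V_{s_{n+1}}-V_{s_n}|\ge\ell_n$, which fails with conditional probability at most $1/\Lambda$. Call step $n$ *good* if
$$|F_n(U_{s_{n+1}})-R_{s_{n+1}}|\le r^{n+1}.$$
A step is bad with conditional probability at most $C\varepsilon+1/\Lambda\le2/\Lambda$. So a.s., for large $n$, at most $3n/\Lambda$ of the first $n$ steps are bad.

Let $x_i$ be the point of $r^i\mathbb Z$ nearest to $U_{s_i}$, and put $g_i=\lceil r^{-i}|U_{s_{i+1}}-U_{s_i}|\rceil$. By the strong law, $\sum_{i<n}g_i\le2n$ for large $n$. There are at most $4^n$ such sequences of positive integers, and each has product at most $2^n$. There are at most $2^n$ patterns of good and bad steps.

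Given $V$, $x_i$ and $g_i$, the point $x_{i+1}$ has at most $Cg_i/r$ possible values. If step $i$ is good it has at most $Cg_i\Lambda$, because $R$ is determined by $V$. Since $r^{-3/\Lambda}=e^{3/2}$, allowing $|x_0|\le n$ leaves at most $(C\Lambda)^n$ candidates for $x_n$.

Take intervals of radius $(n+1)r^n$ about these candidates. Lemma 2.3(b) applies with $\alpha=2\log(C\Lambda)/\Lambda$. $\square$

### 3.2 Lower bounds for every correlation

The constant $c_l$ was defined against a flat background. The next lemma shows that it also governs an arbitrary density, with an error controlled by the decay of the $L^q$ norm under the heat flow.

**Lemma 3.4.** *Let $1<q\le2$ and $\delta>0$. There is $K=K(q,\delta)$ such that*
$$s\int(P_sf)^{q-2}\big|(P_s(\Theta f))'\big|^2\le(c_l+\delta)\int(P_sf)^q+K\Big(\int f^q-\int(P_sf)^q\Big)$$
*for every $s>0$, every bounded probability density $f$, and every Borel $\Theta:\mathbb R\to\mathbb R^l$ with $|\Theta|\le1$.*

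*Proof.* By scaling, take $s=1$. Put $m=P_1f$, $w=m^q$ and $G=(P_1\Theta)'$. For each $y$, let $R=f(y+\zeta)/m(y)$, so that $\mathbb ER=1$. Define
$$\Delta(y)=\mathbb ER^q-1\ge0,\qquad\omega(y)=\mathbb E\big[|\zeta|\,|R-1|\big].$$
Then $\int w\Delta=\int f^q-\int m^q$. By (2.1),
$$|(P_1(\Theta f))'|\le m(|G|+\omega),\qquad|w'|\le qw\omega,\qquad|G|\le1.\tag{3.5}$$

We claim that for every $\eta>0$ there is $K_\eta$, depending only on $\eta$ and $q$, with
$$\omega+\omega^2\le\eta+K_\eta\Delta.\tag{3.6}$$
For each $\eta'>0$ we have $|x-1|^q\le\eta'+C_{\eta'}(x^q-1-q(x-1))$ on $[0,\infty)$. Taking expectations and using Hölder's inequality shows that $\omega\to0$ uniformly as $\Delta\to0$. On the other hand,
$$(\mathbb E[|\zeta|R])^2\le\mathbb E[\zeta^2R]\le C(1+\Delta),$$
so $\omega^2\le C(1+\Delta)$. These two facts give (3.6).

Let $I$ be an interval of length $L$, and let $\Theta_I$ be the $L$-periodic extension of $\Theta|_I$. By (2.1),
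$$\int_I|G-(P_1\Theta_I)'|\le2\,\mathbb E\Big[|\zeta|\int_I\mathbf 1_{\{y+\zeta\notin I\}}\,dy\Big]\le2.$$
Hence $\int_I|G|^2\le c_lL+4$.

Partition $\mathbb R$ into such intervals and use $\sup_Iw\le L^{-1}\int_Iw+\int_I|w'|$. With (3.5), the left side of the lemma is at most
$$\int w\big(|G|^2+2\omega+\omega^2\big)\le\Big(c_l+\frac4L\Big)\int w+(2L+10)\int w(\omega+\omega^2).$$
Take $L=8/\delta$ and apply (3.6) with $\eta=\delta/(4L+20)$. $\square$

**Theorem 3.5.** *(a) Almost surely $\dim\mu_1\ge1-\kappa^2$.*

*(b) For every $\eta>0$ there is $\kappa_0=\kappa_0(\eta,l)>0$ such that, if $\kappa\le\kappa_0$, then a.s. $\dim\mu_1\ge1-(c_l+\eta)\kappa^2$.*

*Proof.* For $1<q\le2$ put $A(t,s)=\mathbb E\int(P_s\mu_t)^q\,dy$. This is nonincreasing in $s$, and
$$A(t,s)\le s^{-(q-1)/2},\qquad A(0,s)\le1.\tag{3.7}$$
On an interval $I$ of length $r$ we have $P_{r^2}\mu_1\ge c\,\mu_1(I)/r$. So Lemma 2.3(a) gives
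$$A(1,u)\le Cu^{-\beta}\ \text{ for }0<u\le1\quad\Longrightarrow\quad\dim\mu_1\ge1-\frac{2\beta}{q-1}\ \text{ a.s.}\tag{3.8}$$

Fix $\bar t\le1$ and $0<u\le1$. For $t\le\bar t$ write $s=\bar t+u-t$, $m_t=P_s\mu_t$ and $a(t)=A(t,s)$. By (2.3), $m_t(y)$ is a bounded positive martingale with
$$dm_t(y)=-(P_s(\theta\mu_t))'(y)\cdot dV_t.$$
Itô's formula and Tonelli's theorem show that $a$ is absolutely continuous and
$$a'(t)=\frac{q(q-1)}2\,\mathbb E\int m_t^{q-2}\big|(P_s(\theta\mu_t))'\big|^2dy.\tag{3.9}$$

(a) The Cauchy–Schwarz inequality applied to the Gaussian kernel gives
$$|(P_s(\theta\mu_t))'|^2\le\kappa^2m_t\,(m_t''+m_t/s).$$
Also $\int m_t^{q-1}m_t''\le0$, because the heat flow decreases the $L^q$ norm. Thus $a'\le\beta a/s$ with $\beta=q(q-1)\kappa^2/2$. Gronwall's inequality and (3.8) give $\dim\mu_1\ge1-q\kappa^2$. Let $q\downarrow1$.

(b) Fix $\delta\le\frac12$. Apply Lemma 3.4 at time $(1-\delta)s$ to
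$$f=P_{\delta s}\mu_t,\qquad\Theta=P_{\delta s}(\theta\mu_t)/(\kappa f).$$
We may assume that $K>c_l+\delta$. Put
$$\lambda=\frac{q(q-1)\kappa^2}{2(1-\delta)},\qquad\nu=\lambda(K-c_l-\delta)>0.$$
Then (3.9) gives $a'+\nu a/s\le\lambda KA(t,\delta s)/s$.

Multiply by $s^{-\nu}$ and integrate over $[0,\bar t]$. For $\bar A(u)=\sup_{t\le1}A(t,u)$ we obtain, on $(0,1]$,
$$\bar A\le1+\mathcal K\bar A,\qquad\mathcal Kg(u)=\lambda Ku^\nu\int_u^2s^{-\nu-1}g(\delta s)\,ds.\tag{3.10}$$
The operator $\mathcal K$ is positive, and for $\gamma>0$
$$\mathcal K[u^{-\gamma}]\le\frac{\lambda K\delta^{-\gamma}}{\nu+\gamma}\,u^{-\gamma}.$$
For $\gamma=(q-1)/2$ the factor tends to $0$ with $\kappa$. For $\gamma=\beta:=\lambda(c_l+2\delta)$ it equals $K\delta^{-\beta}/(K+\delta)$, which tends to $K/(K+\delta)$. Both factors are therefore less than $1$ when $\kappa$ is small in terms of $q,\delta,l$.

Iterating (3.10) gives $\bar A\le\sum_{i<n}\mathcal K^i1+\mathcal K^n\bar A$. The last term tends to $0$ by (3.7). The sum is at most $Cu^{-\beta}$, because $1\le u^{-\beta}$. By (3.8),
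$$\dim\mu_1\ge1-\frac{q(c_l+2\delta)}{1-\delta}\,\kappa^2.$$
It remains to choose $q-1$ and $\delta$ small in terms of $\eta$. $\square$

**Theorem 3.6.** *Almost surely $\dim\mu_1\ge\varepsilon/8$.*

*Proof.* Apply (2.3) to $e^{i\xi x}$, and then Itô's formula to the squared modulus. By Fourier inversion, every smooth family $F(t,\cdot)$ of Schwartz functions satisfies
$$\frac d{dt}\,\mathbb E\iint F\,d\mu_t\,d\mu_t=\mathbb E\iint\big(\partial_tF+2vF''\big)\,d\mu_t\,d\mu_t.\tag{3.11}$$
Here $F$ and its derivatives are evaluated at $(t,x-y)$, and
$$v=\tfrac12\big(1-\theta(t,x)\cdot\theta(t,y)\big)\in[\lambda^2,1],\qquad\lambda=\varepsilon/\sqrt2.$$

Put $\alpha=\varepsilon/8$ and $s=1-t+r^2$, and take
$$F(t,x)=s^{-\alpha/2}e^{-\psi(z)},\qquad z=\frac x{2\sqrt s},\qquad\psi(z)=\frac{z^2}4+\frac12\sqrt{z^2+\lambda^2}.$$
Write $\psi'=z/2+g$, where $g=z/(2\sqrt{z^2+\lambda^2})$. Since $\psi'^2-z\psi'=g^2-z^2/4\le\frac14$,
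$$\frac{2s}F\big(\partial_tF+2vF''\big)=\alpha-z\psi'+v(\psi'^2-\psi'')\le\alpha-v\big(\tfrac14+g'\big)-(1-v)zg.$$
Both $g'$ and $zg$ are nonnegative, and the right side is nonpositive in each of three cases:

- If $v\ge\frac12$, then $v/4\ge\frac18\ge\alpha$.
- If $|z|\le\lambda$, then $vg'\ge\lambda^4/\big(2(2\lambda^2)^{3/2}\big)=\alpha$.
- If $v<\frac12$ and $|z|>\lambda$, then $(1-v)zg\ge\lambda/(4\sqrt2)=\alpha$.

So (3.11) gives $\mathbb E\iint F(1,x-y)\,\mu_1(dx)\,\mu_1(dy)\le\sup F(0,\cdot)\le1$. For $|x|\le r$ we have $F(1,x)\ge cr^{-\alpha}$. Hence $\mathbb E\sum_I\mu_1(I)^2\le Cr^\alpha$, and Lemma 2.3(a) applies. $\square$

The main result combines the two subsections.

**Theorem 3.7.** *For the models (2.2) satisfying Assumption 2.1, the following hold.*

*(i) For all $l\ge1$ and $\kappa\in(0,1)$,*
$$1-\kappa^2\le D_l(\kappa)\le1-c_l\kappa^2,$$
*and $D_l(\kappa)=1-c_l\kappa^2+o(\kappa^2)$ as $\kappa\to0$. Here $c_l=1/e$ for $l\ge2$, and $8/(\pi^2e)\le c_1<1/e$.*

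*(ii) For $l\ge2$ and $\varepsilon=\sqrt{1-\kappa^2}\le e^{-4}$,*
$$\frac\varepsilon8\le D_l(\kappa)\le36\,\varepsilon\log^2\frac1\varepsilon.$$

*(iii) For $l=1$ and sufficiently small $\varepsilon$,*
$$\frac\varepsilon8\le D_1(\kappa)\le C\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}.$$

*(iv) For all $l\ge1$ and $\kappa\in(0,1)$ there is a correlation with the following property. For all admissible $b,h,p_0$, the filter a.s. has a density at each $t<1$, but no random integrable function $\overrightarrow Y_1$ satisfies (2.5).*

*Proof.* Part (i) follows from Lemma 2.4 and Theorems 3.1 and 3.5. Parts (ii) and (iii) follow from Theorems 3.2, 3.3 and 3.6.

For (iv), use (3.1) with a smooth nonconstant profile. On $[0,t]$ with $t<1$, the reference model is uniformly nondegenerate, its coefficients are bounded and Lipschitz in $x$, and its initial density is Gaussian. Its filter has a density by [8, Theorem 2.6], and by Section 2.1 so does the filter of (2.2). By Theorem 3.1, $\mu_1$ is a.s. carried by a Lebesgue null set, which excludes (2.5). $\square$

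**Remark.** The simplest example has $l=1$, $b=h=0$ and $\theta(t,x)=\kappa\cos(x/\sqrt{1-t})$. The signal and the observation are each Brownian motions, the pair is uniformly nondegenerate, and Proposition 2.2 holds. Yet the filter at time $1$ is carried by a set of dimension at most $1-\kappa^2/(2e)$.

## 4 Closing Remarks

The Pardoux–Peng contraction condition suffices for the Feynman–Kac formula of [1]. Once the correlation may depend on the state, no positive contraction constant, however small, suffices for the density representation. The constant controls the Hausdorff dimension of the filter instead. This does not contradict [1], where the correlation is independent of the state.

Our examples concern one prescribed time, and their correlations are not continuous up to that time. Three questions remain open: the exact value of $c_1$, the logarithmic factor in Theorem 3.7(ii), and the rate at which $D_1(\kappa)$ tends to zero.
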